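\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SA}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\begin{document}

\begin{frontmatter}

\title{Prospect-theoretic Q-learning equilibrates in polynomial time\\
for most reference points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Q-learning when future rewards are valued through an S-shaped map, so
that the Bellman operator is monotone but may expand distances and have many
fixed points. For every model and initial condition, and for all reference
points outside a set of measure $\delta$, we show that the limiting
differential equation settles at a stable equilibrium in time nearly linear in
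the number of states and in $1/\delta$, however steep the map is. This is a
quantitative counterpart of Hirsch's generic convergence theorem. We deduce a
polynomial sample complexity for the learning scheme with balanced stepsizes,
and determine the minimax sample complexity up to a logarithm. We also explain
why large random models select the maximal or the minimal equilibrium.
\end{abstract}

\begin{keyword}
Q-learning; prospect theory; cooperative o.d.e.; sample complexity; smoothed
analysis
\end{keyword}

\end{frontmatter}

\section{Introduction}

The convergence theory of Q-learning rests on the Bellman operator being a
contraction. Prospect theory \cite{KT} holds that people value outcomes through
an S-shaped map centred at a reference point, and where this map is steep the
contraction is lost. Borkar and Chandak \cite{BC} observed that the operator
remains monotone. They deduced from Hirsch's theorem \cite{Hirsch85} that the
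limiting ordinary differential equation (o.d.e.) converges for an open dense
set of initial conditions, and showed that it has a maximal and a minimal
equilibrium. Their simulations on random models ended at one of these two,
although other stable equilibria can exist, and they asked for the reason. In
this work we determine how much time and data equilibration takes, and we
answer their question for large random models.

Previous finite time analyses of Q-learning and related schemes assume that the
operator is contractive \cite{EM, Wainwright, Li} or nonexpansive
\cite{Bravo, Blaser}, or that the iterate already lies in the basin of a given
stable equilibrium \cite{Thoppe}. Recent results for recursive risk measures
\cite{MT, BMT} also concern contractions. The theory of monotone systems
\cite{Hirsch85, Hirsch88, EHS} allows many equilibria, but it is qualitative.
Its closest result for stochastic approximation is due to Bena\"im and Faure
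\cite{BF}, following \cite{Benaim}: for a smooth irreducible cooperative drift
with nondegenerate martingale noise, the limit set is almost surely an ordered
arc of equilibria that are not linearly unstable. These theorems do not bound
the time needed, and there are real obstacles to doing so. Cooperative systems
can contain arbitrary dynamics \cite{Smale}, and a ring of sigmoidal units can
oscillate for a time exponential in its length \cite{HK}.

We show that slow behavior is confined to a small set of reference points.
Consider any model with $s$ states and Q-values in an interval of length $R$,
and any initial condition. For all reference points outside a set of measure
$\delta$, the number
\[
H=16sR/\delta
\]
plays the role that $1/(1-\alpha)$ plays in classical Q-learning with discount
factor $\alpha$. After time $4H\log(4H^2R/\eta)$, the o.d.e.\ stays within
$\eta$ of a stable equilibrium (Theorems \ref{thm:main} and \ref{thm:stable}).
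The stochastic scheme reaches the same equilibrium in
$\widetilde O(H^3R^2/\eta^2)$ synchronous steps. It also does so along a single
$\epsilon$-greedy trajectory, at the cost of a covering time, if the stepsize
accounts for the time since the last visit (Corollary \ref{cor:online}). With
experience replay, $\widetilde O(H^2R^2/\eta^2)$ samples per state-action pair
suffice. This last bound and the time bound are optimal up to logarithms
(Theorems \ref{thm:replay} and \ref{thm:lower}). None of the bounds involves
the slope of the valuation map. To our knowledge they are the first polynomial
bounds of this kind for a general monotone operator and an arbitrary initial
condition.

The main tool is that a small shift of the reference point dominates the noise,
the asynchrony, the error in the model, and even a change of the time scale.
Since the Q-values are bounded and monotone in the reference point, they can be
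sensitive to it only on a small set. Several earlier ideas enter here.
Exploiting monotone dependence on a parameter goes back to Hirsch's arguments
along ordered arcs \cite{Hirsch88} and to Struwe's monotonicity trick
\cite{Struwe}. B\'enilan and Crandall \cite{BenCr} bound time derivatives of
homogeneous evolutions by comparing a solution with its time rescalings.
Subtracting an averaged noise and then using the order is due to Tsitsiklis
\cite{Tsitsiklis}; see also \cite{Wainwright}. The form of the guarantee is
that of smoothed analysis \cite{ST}, with one scalar perturbed.

Section \ref{sec:back} describes the scheme. Sections \ref{sec:ode} and
\ref{sec:scheme} treat the o.d.e.\ and the stochastic iteration. Section
\ref{sec:random} identifies the equilibrium selected in random models. Section
\ref{sec:alt} considers experience replay and gives the lower bounds.

\textbf{Notation:} Vector inequalities are componentwise, and a scalar added to
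a vector is added to each component. We write $\|\cdot\|$ for the max-norm and
$|B|$ for the outer Lebesgue measure of $B\subset\RR$. The symbol
$\widetilde O$ hides logarithmic factors.
\begin{center}
\begin{tabular}{| c | c |}
\hline
\multicolumn{2}{|c|}{Key Notation}\\
\hline
$s,\ r,\ d=sr$ & Numbers of states, actions and state-action pairs\\
$u(\cdot),\ \theta$ & Valuation map and reference point\\
$\epsilon$ & Exploration probability\\
$\SA,\ R$ & Cube containing the Q-values, and its side\\
$q^\theta(t),\ q^\theta_\infty$ & Solution of the o.d.e.\ (\ref{ode}), and its limit\\
$\eta,\ \zeta$ & Accuracy and failure probability\\
$\delta$ & Measure of the excluded reference points\\
$H,\ h,\ T$ & Horizon, tolerated shift and settling time (see (\ref{HhT}))\\
\hline
\end{tabular}
\end{center}

\section{Background}\label{sec:back}

\subsection{Prospect theoretic Q-learning}

Let $S$ and $A$ be the state and action spaces, with $s$ and $r\ge2$ elements.
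For a pair $x\in S\times A$, let $k(x)$ be the reward and $p(\cdot|x)$ the
transition law. Let $\alpha\in(0,1)$ be the discount factor. The agent values a
return $z$ at $u(z-\theta)$, where $\theta\in\RR$ is the reference point.

To update the pair $x$ at time $n$, the agent makes three fresh independent
draws. The first is a next state $j\sim p(\cdot|x)$. The second is a noise
vector $\xi\in[-c,c]^A$ with i.i.d.\ zero mean entries, where $c\geq 0$. The
third is a rank $\ell$, equal to $1$ with probability $1-\epsilon$ and
otherwise uniform on $\{2,\dots,r\}$. With $y_{(\ell)}$ denoting the $\ell$th
largest entry of $y$, the scheme is
\begin{align}
Y_{n+1}(x)&=k(x)+\alpha u\big((Q_n(j,\cdot)-\xi)_{(\ell)}-\theta\big),\nonumber\\
Q_{n+1}(x)&=Q_n(x)+\gamma_n(x)\big(Y_{n+1}(x)-Q_n(x)\big).\label{QL}
\end{align}
The stepsize $\gamma_n(x)\in[0,1)$ is determined by the history $\mathcal F_n$,
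and is zero if $x$ is not updated. The scheme is \emph{synchronous} if all
pairs are updated at each step. It is \emph{on-policy} if only the current pair
is updated, and the next pair consists of $j$ and the action of rank $\ell$.
The scheme of \cite{BC} is on-policy, with stepsize $a(\mu)$ at the $\mu$th
visit to a pair.

We have $E[Y_{n+1}|\mathcal F_n]=F(Q_n-\theta)$, where
\begin{equation}\label{F}
F_x(q)=k(x)+\alpha\sum_jp(j|x)G_j(q),\qquad
G_j(q)=E\,u\big((q(j,\cdot)-\xi)_{(\ell)}\big).
\end{equation}
The o.d.e.\ studied in \cite{BC}, with the reference point made explicit, is
\begin{equation}\label{ode}
\dot q=F(q-\theta)-q .
\end{equation}
We assume the following throughout.

\begin{condition}\label{cond:basic}
The map $u:\RR\to\RR$ is bounded and nondecreasing with $\inf u=0$, and the
maps $G_j$ are Lipschitz. The cube $\SA=[b,b+R]^d$ contains $Q_0$, and
$k(x)+\alpha u(z)\in[b,b+R]$ for all $x$ and $z$.
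\end{condition}

The requirement $\inf u=0$ is a normalization, since a constant can be moved
from $\alpha u$ to $k$. It gives $k\in\SA$ and $0\le\alpha u\le R$. The maps
$G_j$ are Lipschitz if $u$ is, or if the noise has a continuously
differentiable density. Their Lipschitz constant appears in none of our bounds.
The setting of \cite{BC} is covered with $R=k_{max}/(1-\alpha)-k_{min}$, after
extending $u$ by constants. Both (\ref{QL}) and (\ref{ode}) remain in $\SA$,
and so $\|\dot q\|\le R$.

\subsection{Monotonicity}

Order statistics are monotone, so $q\le q'$ implies $F(q)\le F(q')$. In terms
of the gain $z=q-\theta$, equation (\ref{ode}) reads
\begin{equation}\label{odez}
\dot z=F(z)-z-\theta .
\end{equation}
A $C^1$ curve is a \emph{subsolution} of (\ref{ode}) or (\ref{odez}) if it
satisfies the equation with $\le$ in place of equality, and a
\emph{supersolution} if it does so with $\ge$. We recall the classical
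comparison principle (see \cite{Smith}).

\begin{lemma}\label{lem:compare}
If $y$ is a subsolution, $z$ is a supersolution and $y(0)\le z(0)$, then
$y(t)\le z(t)$ for $t\geq0$.
\end{lemma}
\begin{proof}
Consider (\ref{odez}). We have
$e^t(y(t)-z(t))\le\int_0^te^{t'}(F(y)-F(z))\,dt'$. By monotonicity,
$F(y)-F(z)\le\mathrm{Lip}(F)\|(y-z)^+\|$. Gronwall's inequality gives
$(y-z)^+=0$.
\end{proof}

Let $q^\theta(t)$ solve (\ref{ode}) with $q^\theta(0)=Q_0$, and put
$z^\theta=q^\theta-\theta$. For use in Section \ref{sec:as}, we also allow
$Q_0\in\SA$ to be a nonincreasing function of $\theta$. In either case
$q^\theta(t)$ is nonincreasing in $\theta$, by Lemma \ref{lem:compare}. Put
$\kappa=s$ if $Q_0$ does not depend on $\theta$, and $\kappa=d$ otherwise.

\begin{lemma}\label{lem:V}
There is a function $V_t(\theta)\in[0,\kappa R]$, continuous in $t$ and
nonincreasing in $\theta$, such that
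$\|q^\theta(t)-q^{\theta'}(t)\|\le|V_t(\theta)-V_t(\theta')|$ for all
$t,\theta,\theta'$.
\end{lemma}
\begin{proof}
For $\kappa=d$, take $V_t(\theta)=\sum_x(q_x^\theta(t)-b)$. For $\kappa=s$,
write
\[
q_x^\theta(t)=e^{-t}Q_0(x)+(1-e^{-t})k(x)+\sum_jp(j|x)V_{t,j}(\theta),\qquad
V_{t,j}(\theta)=\alpha\int_0^te^{t'-t}G_j(z^\theta(t'))\,dt'.
\]
Each $V_{t,j}$ is nonincreasing with values in $[0,R]$. Take
$V_t=\sum_jV_{t,j}$.
\end{proof}

We shall also use the fact that, for a bounded nonincreasing function $f$ and
$\beta\geq0$,
\begin{equation}\label{budget}
\int_\RR\big(f(\theta)-f(\theta+\beta)\big)\,d\theta=\beta\,(\sup f-\inf f).
\end{equation}

\section{The limiting o.d.e.}\label{sec:ode}

\subsection{Time changes and the reference point}

The first lemma says that a trajectory which keeps moving must be sensitive to
the reference point.

\begin{lemma}\label{lem:time}
Suppose that the speed $\sigma(t)=\|\dot q^\theta(t)\|$ is positive on $[0,T]$,
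and let
\[
\Lambda(t)=\frac1R+\int_0^t\frac{dt'}{\sigma(t')}.
\]
Then $\Lambda(t)\sigma(t)\le1+|V_t'(\theta)|$ for every $t\le T$ at which the
derivative $V_t'(\theta)$ in $\theta$ exists.
\end{lemma}
\begin{proof}
Fix $\lambda>1$. For $\beta>0$, consider the accelerated trajectory
$y(t)=z^\theta(t+\beta\Lambda(t))$. It satisfies
\[
\big\|\dot y-(F(y)-y-\theta)\big\|
=\beta\,\frac{\sigma(t+\beta\Lambda(t))}{\sigma(t)} .
\]
Since $\sigma$ is continuous and positive on $[0,T]$, the right side is at most
$\lambda\beta$ on $[0,T]$ once $\beta$ is small. Thus $y$ is a subsolution of
(\ref{odez}) for the parameter $\theta-\lambda\beta$, and a supersolution for
$\theta+\lambda\beta$. As $\sigma\le R$, we have
$\|y(0)-z^\theta(0)\|\le\beta$. Also
$z^{\theta-\lambda\beta}(0)\ge z^\theta(0)+\lambda\beta$ and
$z^{\theta+\lambda\beta}(0)\le z^\theta(0)-\lambda\beta$. Lemma
\ref{lem:compare} gives
$z^{\theta+\lambda\beta}\le y\le z^{\theta-\lambda\beta}$ on $[0,T]$. Hence, by
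Lemma \ref{lem:V},
\[
\|z^\theta(t+\beta\Lambda(t))-z^\theta(t)\|
\le\lambda\beta+\max_\pm|V_t(\theta\pm\lambda\beta)-V_t(\theta)| .
\]
Divide by $\beta$, let $\beta\downarrow0$, and then let $\lambda\downarrow1$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $H\ge1$ and $h,T>0$. Suppose that
$\frac1T\int_0^T(V_t(\theta_1)-V_t(\theta_1+h))\,dt\le Hh$. Then there exist
$\vartheta\in[\theta_1,\theta_1+h]$ and $\tau\in[0,T]$ such that
$\|\dot q^\vartheta(\tau)\|\le2HRe^{-T/(4H)}$.
\end{lemma}
\begin{proof}
A monotone function is differentiable almost everywhere, and the integral of
the modulus of its derivative is at most its variation. By Tonelli's theorem,
there is therefore $\vartheta\in[\theta_1,\theta_1+h]$ such that
$V_t'(\vartheta)$ exists for almost every $t$ and
$\frac1T\int_0^T|V_t'(\vartheta)|\,dt\le H$. If the speed $\sigma$ of
$q^\vartheta$ vanishes somewhere on $[0,T]$, we are done. Otherwise Lemma
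\ref{lem:time} and Jensen's inequality give
\[
\log(R\Lambda(T))=\int_0^T\frac{dt}{\Lambda(t)\sigma(t)}
\ge\int_0^T\frac{dt}{1+|V_t'(\vartheta)|}\ge\frac{T}{1+H}\ge\frac T{2H}.
\]
On the other hand, $R\Lambda(T)\le1+RT/\min_{[0,T]}\sigma$. So
$\min_{[0,T]}\sigma\le RT/(e^{T/(2H)}-1)$. The claim follows from
$e^y-1\ge ye^{y/2}$ for $y\geq 0$.
\end{proof}

\subsection{Time to equilibrium}

A trajectory that slows down may speed up again later. However, a point where
it is slow is a permanent barrier for the trajectories with slightly different
reference points. This leads to our main result. For $\eta,\delta\in(0,R]$,
define
\begin{equation}\label{HhT}
H=\frac{16\kappa R}{\delta},\qquad h=\frac{\eta}{2H},\qquad
T=4H\log\frac{4H^2R}{\eta}.
\end{equation}

\begin{theorem}\label{thm:main}
For almost every $\theta$, the solution $q^\theta(t)$ converges to an
equilibrium $q^\theta_\infty$. Given $\eta,\delta\in(0,R]$, there is a set $B$
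with $|B|\le\delta$ such that, for every $\theta\notin B$, the limit exists and
\[
\|q^\theta(t)-q^\theta_\infty\|\le\eta\qquad\forall\ t\ge T .
\]
More precisely, for $\theta\notin B$,
\begin{equation}\label{robust}
\|q^{\theta'}(t')-q^{\theta''}(t'')\|\le\eta-2h
\qquad\forall\ t',t''\ge T,\quad\theta',\theta''\in[\theta-h,\theta+h].
\end{equation}
\end{theorem}
\begin{proof}
Let $D_t(\theta)=V_t(\theta-4h)-V_t(\theta+4h)\geq0$ and
\[
B=\Big\{\theta: D_T(\theta)+\frac1T\int_0^TD_t(\theta)\,dt>Hh\Big\}.
\]
By (\ref{budget}), $\int D_t\,d\theta\le8h\kappa R$ for each $t$. Markov's
inequality gives $|B|\le16\kappa R/H=\delta$.

Let $\theta\notin B$. Lemma \ref{lem:slow} applies on $[\theta-3h,\theta-2h]$,
and $2HRe^{-T/(4H)}=h$. So there are $\vartheta$ in this interval and
$\tau\le T$ such that the point $P=z^\vartheta(\tau)$ satisfies
\[
-h\le F(P)-P-\vartheta\le h .
\]
For a parameter $\theta'\ge\vartheta+h$, the constant curve $P$ is a
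supersolution of (\ref{odez}), and $z^{\theta'}(\tau)\le P$. Hence
$z^{\theta'}(t)\le P$ for all $t\ge\tau$. For the parameter
$\theta-4h\le\vartheta-h$, the constant $P$ is a subsolution, and
$z^{\theta-4h}(\tau)\ge P$. Hence $z^{\theta-4h}(T)\ge P$. Since
$\vartheta+h\le\theta-h$, we obtain
\[
z^{\theta'}(t)\le z^{\theta-4h}(T)\qquad\forall\ t\ge T,\ \theta'\ge\theta-h .
\]
The same argument on $[\theta+2h,\theta+3h]$ gives
$z^{\theta'}(t)\ge z^{\theta+4h}(T)$ for $t\ge T$ and $\theta'\le\theta+h$.
Therefore
\[
q^{\theta+4h}(T)-5h\le q^{\theta'}(t)\le q^{\theta-4h}(T)+5h
\qquad\forall\ t\ge T,\ |\theta'-\theta|\le h .
\]
By Lemma \ref{lem:V}, the sides of this box are at most
$D_T(\theta)+10h\le(H+10)h$. As $H\ge16$, this is at most $2Hh-2h=\eta-2h$,
which proves (\ref{robust}).

Consider the set of $\theta$ with
$\limsup_{t,t'\to\infty}\|q^\theta(t)-q^\theta(t')\|>\eta$. It lies in $B$ for
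every choice of $\delta$, so it is null. Letting $\eta\downarrow0$ along a
sequence, we see that the limit exists for almost every $\theta$. It is an
equilibrium by continuity. Add the remaining null set to $B$, and let
$t''\to\infty$ in (\ref{robust}).
\end{proof}

The set $B$ depends on the model and on $Q_0$. With $\kappa=d$, the proof uses
only that $F:\RR^d\to\SA$ is monotone and Lipschitz. Every Lipschitz
cooperative system $\dot q=f(q)$ on a forward invariant cube has this form
after a rescaling of time: take $F=\mathrm{id}+f/\mathrm{Lip}(f)$, composed
with the projection onto the cube. So the theorem applies to such systems in
general, with no need for irreducibility or differentiability.

\subsection{Stability of the limit}

The limit $q_\infty^\theta$ is nonincreasing in $\theta$. This alone forces it
to be stable.

\begin{theorem}\label{thm:stable}
Let $\bar q(\theta)$ be an equilibrium of (\ref{ode}), defined for almost every
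$\theta$ and nonincreasing in $\theta$. Then $\bar q(\theta)$ is Lyapunov
stable for almost every $\theta$. If $F$ is differentiable, then for almost
every $\theta$ the matrix $J=DF(\bar q(\theta)-\theta)$ has spectral radius at
most $1-1/\mathcal H(\theta)$, where
\[
\mathcal H(\theta)=\|(I-J)^{-1}\|=1+\|\bar q\,'(\theta)\|,\qquad
\int_\RR(\mathcal H(\theta)-1)\,d\theta\le sR .
\]
\end{theorem}
\begin{proof}
Put $\bar z(\theta)=\bar q(\theta)-\theta$, and let
$\theta_1<\theta<\theta_2$. For (\ref{odez}) with parameter $\theta$, the point
$\bar z(\theta_1)$ is a supersolution and $\bar z(\theta_2)$ is a subsolution.
The box between them is thus a forward invariant neighborhood of
$\bar z(\theta)$. If $\bar q$ is continuous at $\theta$, these boxes shrink to
a point as $\theta_1,\theta_2\to\theta$. This proves Lyapunov stability.

Now differentiate $\bar q=F(\bar q-\theta)$ at a point where $\bar q\,'$
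exists. The vector $\chi=1-\bar q\,'\ge1$ satisfies
$J\chi=\chi-1\le(1-1/\|\chi\|)\chi$. As $J\ge0$, this bounds the spectral
radius. Then $(I-J)^{-1}=\sum_nJ^n$ is nonnegative with row sums $\chi$, so its
norm is $\|\chi\|$. Finally, as in Lemma \ref{lem:V}, $\|\bar q\,'\|$ is at
most the modulus of the derivative of $\alpha\sum_jG_j(\bar z(\theta))$. This
function is monotone with values in $[0,sR]$.
\end{proof}

\section{The stochastic scheme}\label{sec:scheme}

\subsection{Finite time bounds}

The o.d.e.\ (\ref{ode}) presumes that all pairs learn at the same rate. To
measure how far this holds, define the clock of each pair, the slowest clock,
and their spread:
\[
\tau_n(x)=-\sum_{m<n}\log(1-\gamma_m(x)),\qquad t_n=\min_x\tau_n(x),\qquad
\Delta_n=\max_x\tau_{n+1}(x)-t_n .
\]
Let $M_{n+1}=Y_{n+1}-F(Q_n-\theta)$. Define the averaged noise by $W_0=0$ and
\[
W_{n+1}(x)=(1-\gamma_n(x))W_n(x)+\gamma_n(x)M_{n+1}(x).
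\]
The usual comparison with the o.d.e.\ loses a factor exponential in time. The
following one instead shifts the reference point by an amount that does not
grow with time.

\begin{lemma}\label{lem:noise}
If $\Delta_m\le h/(2R)$ and $\|W_m\|\le h/2$ for all $m\le n$, then
\[
q^{\theta+h}(t_n)-h\le Q_n\le q^{\theta-h}(t_n)+h .
\]
\end{lemma}
\begin{proof}
Let $Z_m=Q_m-W_m$. We show by induction that
$Z_m(x)\le q_x^{\theta-h}(\tau_m(x))$ for all $x$ and $m\le n$. This holds for
$m=0$. Suppose it holds for $m$. All the clocks $\tau_m(x)$ and $\tau_{m+1}(x)$
lie in $[t_m,t_m+\Delta_m]$, and $\|\dot q^{\theta-h}\|\le R$. Hence
\begin{equation}\label{window}
Q_m\le q^{\theta-h}(t)+h\qquad\forall\ t\in[t_m,t_m+\Delta_m].
\end{equation}
For these $t$ we get $F(Q_m-\theta)\le F(z^{\theta-h}(t))$. Now compare
\begin{align*}
Z_{m+1}(x)&=(1-\gamma_m(x))Z_m(x)+\gamma_m(x)F_x(Q_m-\theta),\\
q_x^{\theta-h}(\tau_{m+1}(x))&=(1-\gamma_m(x))\,q_x^{\theta-h}(\tau_m(x))
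+\int_{\tau_m(x)}^{\tau_{m+1}(x)}e^{t-\tau_{m+1}(x)}F_x(z^{\theta-h}(t))\,dt .
\end{align*}
The weight in the integral has total mass $\gamma_m(x)$, so the induction goes
through. The upper bound is (\ref{window}) with $m=n$. The lower bound is
symmetric.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $Q_0$ be fixed, let $B$ be as in Theorem \ref{thm:main}, and let
$\theta\notin B$. Let $0<\Delta\le h/(2R)$, and let $\bar T$ be a positive
integer. With probability at least $1-2d\bar T\exp(-h^2/(15R^2\Delta))$,
\[
\|Q_n-q^\theta_\infty\|\le\eta\quad\text{for every $n$ such that }\
T\le t_n\le\bar T-1\ \text{ and }\ \max_{m\le n}\Delta_m\le\Delta .
\]
\end{theorem}
\begin{proof}
Fix $x$, and put
$c_m=e^{\tau_{m+1}(x)}-e^{\tau_m(x)}=\gamma_m(x)e^{\tau_{m+1}(x)}$. Then
$e^{\tau_n(x)}W_n(x)=\sum_{m<n}c_mM_{m+1}(x)$. For $l=1,\dots,\bar T$, consider
the martingale
\[
N_n^l=\sum_{m<n}c_m\,I\{\tau_{m+1}(x)\le l,\ \gamma_m(x)\le\Delta\}\,M_{m+1}(x).
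\]
Its coefficients are predictable, are at most $\Delta e^l$, and have sum at
most $e^l$. Their squares thus have sum at most $\Delta e^{2l}$. Given
$\mathcal F_m$, the variable $M_{m+1}(x)$ lies in an interval of length $R$. By
the maximal Azuma--Hoeffding inequality,
\[
P\Big(\sup_n|N_n^l|>\tfrac12he^{l-1}\Big)
\le2\exp\Big(-\frac{h^2}{2e^2R^2\Delta}\Big).
\]
Note that $2e^2<15$. Discard these events for all $x$ and $l$.

Let $n$ be as in the statement, and let $m\le n$. Then $\tau_m(x)\in[l-1,l]$
for some $l\le\bar T$, and all stepsizes up to time $n$ are at most $\Delta$.
So $|W_m(x)|=e^{-\tau_m(x)}|N_m^l|\le h/2$. The claim follows from Lemma
\ref{lem:noise} and (\ref{robust}).
\end{proof}

A simple rule keeps the clocks together under any policy. When $x$ is visited
at time $n$, take
\begin{equation}\label{elapsed}
\gamma_n(x)=1-e^{-a(n-n')},
\end{equation}
where $n'$ is the time of the previous visit to $x$, or $-1$ if there was none.
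Old estimates are then forgotten at a fixed rate $a$ per unit of time.

Let $\Gamma$ be a covering time, that is, an integer such that, whatever the
past, each given pair is visited in any $\Gamma$ consecutive steps with
probability at least $1/2$. For the on-policy scheme with $0<\epsilon<1$ and an
irreducible chain, there is such a $\Gamma$ depending only on $p$ and
$\epsilon$. For the synchronous scheme $\Gamma=1$, and (\ref{elapsed}) is an
ordinary constant stepsize.

\begin{corollary}\label{cor:online}
Let $\theta\notin B$, $N\ge1$ and $\zeta\in(0,1)$. Use (\ref{elapsed}) with
\[
a=\frac{\eta^2}{60\,\Gamma H^2R^2L^2},\qquad L=\lceil\log_2(6dN/\zeta)\rceil .
\]
With probability at least $1-\zeta$, we have $\|Q_n-q_\infty^\theta\|\le\eta$
whenever $(T+1)/a\le n\le N$. The number of steps needed is therefore
\[
\widetilde O\Big(\frac{\Gamma H^3R^2}{\eta^2}\Big)
=\widetilde O\Big(\frac{\Gamma s^3R^5}{\delta^3\eta^2}\Big).
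\]
\end{corollary}
\begin{proof}
Outside an event of probability at most $d(N+1)2^{-L}$, every pair is visited
in every block of $\Gamma L$ consecutive steps up to time $N$. Then
$a(n+1-\Gamma L)\le t_n\le an$ and $\Delta_n\le a\Gamma L$ for $n\le N$. Apply
Theorem \ref{thm:finite} with $\Delta=a\Gamma L=h^2/(15R^2L)$ and
$\bar T=N+1$. The total failure probability is at most
$3d(N+1)2^{-L}\le\zeta$.
\end{proof}

For on-policy sampling with the stepsizes $a(\mu)$ of \cite{BC}, the
differences between the clocks move with the policy, and $\Delta_n$ need not be
small. We make no claim for that combination.

\subsection{Decreasing stepsizes}\label{sec:as}

Call the sampling \emph{exogenous} if the stepsizes depend neither on $\theta$
nor on the Q-values. In this case large initial steps do no harm.

\begin{theorem}
Suppose that the sampling is exogenous and that, almost surely, for all pairs
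$x,x'$,
\[
\sum_n\gamma_n(x)=\infty,\qquad\sum_n\gamma_n(x)^2<\infty,\qquad
\tau_n(x)-\tau_n(x')\ \text{ has a finite limit}.
\]
Then for almost every $\theta$, $Q_n$ converges almost surely to an equilibrium
that is stable in the sense of Theorem \ref{thm:stable}.
\end{theorem}
\begin{proof}
Run the scheme for all $\theta$ with the same draws. By induction, the iterate
$Q_n^\theta$ is nonincreasing in $\theta$. For each $\theta$, the martingales
$\sum_n\gamma_n(x)M_{n+1}(x)$ converge almost surely. By Fubini's theorem, on
almost every sample path they converge for all $\theta$ in a set $\Theta$ of
full measure. Fix such a path.

Restart the clocks and the averaged noise at time $N$. As $N\to\infty$, the
restarted spread tends to zero uniformly in time. For $\theta\in\Theta$, so
does the restarted $W$, since summation by parts bounds it by
$2\sup_{n,x}|\sum_{m=N}^n\gamma_m(x)M_{m+1}(x)|$. Fix $\eta$ and $\delta$, and
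let $B_N$ be the set given by Theorem \ref{thm:main} for the initial condition
$Q_N^\theta$, with $\kappa=d$. If $\theta\in\Theta$ lies outside infinitely
many $B_N$, then Lemma \ref{lem:noise} and (\ref{robust}) give
$\limsup_{n,n'\to\infty}\|Q_n^\theta-Q_{n'}^\theta\|\le\eta$. By Fatou's lemma,
$|\liminf_NB_N|\le\delta$.

Since $\delta$ and $\eta$ are arbitrary, $Q_n^\theta$ converges for almost
every $\theta$. The limit is an equilibrium, because
$\sum_n\gamma_n(x)(F_x(Q^\theta_n-\theta)-Q^\theta_n(x))$ converges while
$\sum_n\gamma_n(x)=\infty$. It is nonincreasing in $\theta$, so Theorem
\ref{thm:stable} applies. A second use of Fubini's theorem finishes the proof.
\end{proof}

The hypotheses hold for the synchronous scheme with any Robbins--Monro
stepsizes in $[0,1)$. They also hold along the trajectory of a fixed policy
that makes the chain of pairs irreducible, with $a(\mu)=C/\mu+O(\mu^{-2})$ in
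$[0,1)$ and $C>0$. Indeed, $\tau_n(x)-C\log n$ then converges by the ergodic
theorem.

\section{Equilibrium points of random models}\label{sec:random}

By Tarski's theorem, (\ref{ode}) has a maximal equilibrium $q^*$ and a minimal
one $q_*$, both depending on $\theta$. They are the limits of the solutions
started at the top and bottom corners of $\SA$. We now explain why one of them
is usually selected.

\subsection{A scalar equation}

\begin{condition}\label{cond:random}
The vectors $(k(j,\cdot),Q_0(j,\cdot))$, $j\in S$, are i.i.d., and Condition
\ref{cond:basic} holds with a fixed cube. The kernel $p$ is independent of
them. For some $\nu\in[1,s]$, and all $x$, $f\in[0,1]^S$ and $\beta>0$,
\[
P\Big(\Big|\sum_jp(j|x)f_j-\frac1s\sum_jf_j\Big|>\beta\Big)\le2e^{-2\nu\beta^2}.
\]
\end{condition}

By Hoeffding's inequality, this bound holds if each pair has $\nu$ equally
weighted successors drawn independently and uniformly. It holds with $\nu=s/5$
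if each row consists of normalized independent uniform variables on $[0,1]$.

For $\lambda\in[0,1]$, put $\phi_\lambda=\lambda Q_0+(1-\lambda)k$ and
$g_\lambda(z)=\alpha EG_1(\phi_\lambda+z)$. Then $g_0(z)=\alpha Eu(Z+z)$, where
$Z=(k(1,\cdot)-\xi)_{(\ell)}$.

\begin{condition}\label{cond:S}
The function $g_0$ is S-shaped: for some $z_0$, it is convex on
$(-\infty,z_0]$ and concave on $[z_0,\infty)$.
\end{condition}

Ibragimov \cite{Ibragimov} proved that the convolution of a unimodal law with a
log-concave density is unimodal. So Condition \ref{cond:S} holds for a logistic
$u$ of any steepness whenever $Z$ is unimodal.

As an example, let the rewards be i.i.d.\ uniform on $[k_{min},k_{max}]$, an
interval of length at least $2c$, and let the noise have a log-concave density.
Let $\Phi$ be the distribution function of $k(1,1)-\xi(1)$, and put
$\epsilon'=\epsilon r/(r-1)$. Suppose that
\[
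(1-\epsilon')\big(1-c/(k_{max}-k_{min})\big)^{r-1}\ge\epsilon' .
\]
The density of $Z$ is $\Phi'\cdot(\epsilon'+(1-\epsilon')r\Phi^{r-1})$, which
is nondecreasing up to $k_{max}-c$. Beyond that point, $\Phi'$ is log-concave,
$\Phi$ is concave, and $(1-\epsilon')\Phi^{r-1}\geq\epsilon'$. The last
inequality makes the logarithm of the second factor an increasing concave
function of $\Phi$. So the density is log-concave there, and $Z$ is unimodal.
This covers raised cosine noise with $c=0.01$, $\epsilon=0.05$, $r\le100$ and
uniform rewards in $[2,5]$, which are parameter values used in \cite{BC}.

Let $y_*(\theta)$ and $y^*(\theta)$ be the smallest and largest roots of
$y=g_0(y-\theta)$. Let $y^\theta(t)$ solve
\begin{equation}\label{scalar}
\dot y=g_{e^{-t}}(y-\theta)-y,\qquad y(0)=0 .
\end{equation}
All three are nonincreasing in $\theta$, with values in $[0,R]$.

\begin{lemma}\label{lem:scalar}
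Under Condition \ref{cond:S}, the following holds for all but at most three
values of $\theta$. The limit $y_\infty(\theta)=\lim_ty^\theta(t)$ exists and
equals $y_*(\theta)$ or $y^*(\theta)$. The functions $y_\infty,y_*,y^*$ are
continuous at $\theta$. If $g_0$ is differentiable, then
$g_0'(y_\infty(\theta)-\theta)<1$.
\end{lemma}
\begin{proof}
Let $\psi(z)=g_0(z)-z$. Let $z_1$ minimize $\psi$ on $(-\infty,z_0]$, and let
$z_2$ maximize it on $[z_0,\infty)$. Exclude the two values $\psi(z_1)$ and
$\psi(z_2)$ of $\theta$. By convexity and concavity, the equation
$\psi(z)=\theta$ then has three roots if $\psi(z_1)<\theta<\psi(z_2)$, and one
root otherwise. The extreme roots lie outside $[z_1,z_2]$, depend continuously
on $\theta$, and $\psi$ has negative slope at them. The middle root lies in
$(z_1,z_2)$ and increases with $\theta$.

The bounded function $z=y^\theta-\theta$ satisfies
$\dot z=\psi(z)-\theta+o(1)$. Eventually it can cross a level that is not a
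root in one direction only, so it converges, and the limit is a root. This
limit is strictly decreasing in $\theta$. Hence, in the range with three roots,
it is the largest root below some value $\theta_c$ and the smallest root above
it. Exclude $\theta_c$ as well.
\end{proof}

\subsection{Selection of an extreme equilibrium}

\begin{theorem}\label{thm:random}
Assume Conditions \ref{cond:random} and \ref{cond:S}.
\begin{enumerate}
\item Let $\zeta\in(0,1)$ and $\omega=R\sqrt{\log(24d\nu/\zeta)/(2\nu)}$. With
probability at least $1-\zeta$, for every $\eta\ge12\omega$,
\[
\big|\{\theta:\min(\|q^\theta_\infty-q^*\|,\|q^\theta_\infty-q_*\|)>\eta\}\big|
\le32\,\omega R/\eta .
\]
\item Suppose that $u$ has a bounded Lipschitz derivative. Let $s\to\infty$
with $\nu/\log s\to\infty$, the other data being fixed. Then for all but at
most three values of $\theta$, the probability that $q^\theta(t)$ converges to
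$q^*$ or to $q_*$ tends to one.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $\lambda$ and $z$, the variables $\alpha G_j(\phi_\lambda+z)$ are
i.i.d.\ in $[0,R]$. Condition \ref{cond:random} and Hoeffding's inequality give
\begin{equation}\label{conc}
P\big(|F_x(\phi_\lambda+z)-k(x)-g_\lambda(z)|>2\omega\big)
\le4e^{-2\nu\omega^2/R^2}.
\end{equation}
Let $N=\lceil\sqrt\nu\,\rceil$, so that $R/N\le\omega$. For each
$\lambda\in\{0,1/N,\dots,1\}$, choose at most $N$ points $z$ that divide the
range of $g_\lambda$ into steps of size at most $R/N$. Since $N(N+1)\le6\nu$,
with probability at least $1-\zeta$ none of the corresponding events in
(\ref{conc}) occurs. Assume this from now on.

The functions $F_x(\phi_\lambda+z)-k(x)$ and $g_\lambda(z)$ are nondecreasing
in $z$, with the same limits at $\pm\infty$. So they differ by at most
$3\omega$ for all $z$, when $\lambda$ is on the grid. Rounding any $\lambda$ to
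the grid moves $\phi_\lambda$ by at most $\omega/2$. Hence, for all
$\lambda\in[0,1]$ and $z\in\RR$,
\[
k+g_\lambda(z-\omega)-3\omega\le F(\phi_\lambda+z)
\le k+g_\lambda(z+\omega)+3\omega .
\]
Since $\frac{d}{dt}\phi_{e^{-t}}=k-\phi_{e^{-t}}$, it follows that
$\phi_{e^{-t}}+y^{\theta-4\omega}(t)+3\omega$ is a supersolution of
(\ref{ode}). Together with the analogous subsolution, this gives
\begin{equation}\label{mf}
y^{\theta+4\omega}(t)-3\omega\le q^\theta(t)-\phi_{e^{-t}}
\le y^{\theta-4\omega}(t)+3\omega\qquad\forall\ t,\theta .
\end{equation}
Likewise $k+y(t)+3\omega$ is a supersolution if
$\dot y=g_0(y-\theta+4\omega)-y$. Take $y(0)=R$. Then this supersolution starts
above $q^*$, and $y(t)$ tends to $y^*(\theta-4\omega)$. With the symmetric
argument from $y(0)=0$, we get
\begin{equation}\label{extreme}
k+y_*(\theta+4\omega)-3\omega\le q_*\le q^*\le k+y^*(\theta-4\omega)+3\omega .
\end{equation}

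By (\ref{mf}) and (\ref{extreme}), for almost every $\theta$,
\begin{align*}
0\le q^*-q_\infty^\theta&\le y^*(\theta-4\omega)-y_\infty(\theta+4\omega)+6\omega,\\
0\le q_\infty^\theta-q_*&\le y_\infty(\theta-4\omega)-y_*(\theta+4\omega)+6\omega .
\end{align*}
By Lemma \ref{lem:scalar}, one of the right sides is at most
$6\omega+D(\theta)$, where
\[
D(\theta)=[y^*(\theta-4\omega)-y^*(\theta)]
+[y_\infty(\theta-4\omega)-y_\infty(\theta+4\omega)]
+[y_*(\theta)-y_*(\theta+4\omega)].
\]
By (\ref{budget}), $\int D\,d\theta\le16\omega R$. Markov's inequality for the
set $\{D>\eta/2\}$ proves the first claim.

For the second claim take $\zeta=1/s$, so that $\omega\to0$. Let $\theta$ be as
in Lemma \ref{lem:scalar}, with $y_\infty(\theta)=y^*(\theta)$; the other case
is symmetric. Put $\bar q=k+y^*(\theta)$. By (\ref{mf}), all limit points of
$q^\theta(t)$ lie within $o(1)$ of $\bar q$. So does $q^*$, because it
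dominates them and satisfies (\ref{extreme}).

The derivative of $F_x(q-\theta)$ in the direction $(1,\dots,1)$ is obtained
from (\ref{F}) by dropping $k(x)$ and replacing $u$ by $u'$. It is Lipschitz in
$q$, uniformly in $s$. By the argument for (\ref{conc}), its value at $\bar q$
tends in probability to $g_0'(y^*(\theta)-\theta)<1$, uniformly in $x$. So,
with probability tending to one, it is at most a constant $\rho<1$ on a ball of
fixed radius about $\bar q$. For $q,q'$ in the concentric ball with a third of
that radius,
\[
F(q'-\theta)\le F(q+\|q'-q\|-\theta)\le F(q-\theta)+\rho\|q'-q\| .
\]
Thus $F(\cdot-\theta)$ is a contraction on a ball that contains $q^*$ and
eventually contains $q^\theta(t)$. Hence $q^\theta(t)\to q^*$.
\end{proof}

The bound in the first part does not depend on the steepness of $u$. The
theorem does not rule out other stable equilibria. It shows that they are
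missed by an initial condition chosen without knowledge of the kernel.

\section{Alternative formulation}\label{sec:alt}

\subsection{Experience replay}

Suppose that the agent stores $n$ independent transitions from each pair and
replays them. The limiting o.d.e.\ is then (\ref{ode}) with $p$ replaced by the
empirical kernel. Write $\widehat F$ for its operator, and
$\widehat q^{\,\theta}(t)$ for its solution from the fixed initial condition
$Q_0$.

\begin{theorem}\label{thm:replay}
Let $B$ be as in Theorem \ref{thm:main}, and let $\theta\notin B$. If
\[
n\ge\frac{32H^2R^2}{\eta^2}\log\frac{6dRT}{h\zeta}
=\widetilde O\Big(\frac{s^2R^4}{\delta^2\eta^2}\Big),
\]
then $\|\widehat q^{\,\theta}(T)-q^\theta_\infty\|\le\eta$ with probability at
least $1-\zeta$.
\end{theorem}
\begin{proof}
Consider the deterministic points $P_l=z^{\theta-h}(lh/(2R))-h/2$, for
$0\le l\le\lceil2RT/h\rceil$. There are at most $3RT/h$ of them. By Hoeffding's
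inequality, $\widehat F(P_l)\le F(P_l)+h/4$ for all $l$, except with
probability at most $(3dRT/h)e^{-nh^2/(8R^2)}\le\zeta/2$. For each $t\le T$
there is an $l$ with $z^{\theta-h}(t)-3h/4\le P_l\le z^{\theta-h}(t)$. By
monotonicity,
\[
\widehat F\big(q^{\theta-h}(t)+h/4-\theta\big)\le\widehat F(P_l)
\le F(z^{\theta-h}(t))+h/4 .
\]
So $q^{\theta-h}+h/4$ is a supersolution of the empirical o.d.e.\ on $[0,T]$,
and $\widehat q^{\,\theta}(T)\le q^{\theta-h}(T)+h/4$. Symmetrically,
$\widehat q^{\,\theta}(T)\ge q^{\theta+h}(T)-h/4$ except with probability
$\zeta/2$. Now use (\ref{robust}).
\end{proof}

\subsection{Lower bounds}

Theorems \ref{thm:main} and \ref{thm:replay} hold uniformly over models and
valuation maps. In this sense they are sharp up to logarithms. We state the
lower bounds for $R=3$; other values follow by scaling.

\begin{theorem}\label{thm:lower}
Let $s=2M+2\ge4$, $\epsilon\le1/2$, $\eta\le1/12$ and $\delta\le1/32$. Let
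$\SA=[-1,2]^d$, $Q_0=0$ and $c=0$.
\begin{enumerate}
\item There are a model and a set of reference points of measure $2\delta$ on
which $\|q^\theta(t)-q_\infty^\theta\|>\eta$ for all
$t<\frac{s}{4\delta}\log\frac1{2\eta}$.
\item Consider any estimator that knows everything except $p$, and sees
$n\le10^{-5}M^2/(\delta\eta)^2$ independent transitions from each pair. There
are a model and a set of reference points of measure at least $2\delta$ on
which the equilibrium is unique, and the estimator misses it by more than
$\eta$ with probability at least $3/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, put $H_0=s/(4\delta)$ and
$\alpha u(z)=(1-1/H_0)\min(1,z^+)$. Let each state $i\in\{1,\dots,s\}$ be
absorbing, with reward $i/H_0$ for every action. Suppose that
$i-H_0\theta\in[1/2,1]$. The gain at state $i$ solves
$\dot z=i/H_0-\theta+\alpha u(z)-z$, with $z(0)=-\theta\le0$. Its limit is
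$z_\infty=i-H_0\theta$. Comparison with the solution started at $0$ gives
$z_\infty-z(t)\ge\frac12e^{-t/H_0}$. These $s$ intervals of $\theta$ are
disjoint and have total length $2\delta$.

For the second claim, put $\rho=8\delta/M$ and $\alpha u(z)=\min(1,z^+/\rho)$.
The states are $\top$, $\bot$, and $i,i'$ for $1\le i\le M$. The reward is $1$
at $\top$, $-1$ at $\bot$, and $0$ elsewhere. From $\top$ and $\bot$ the next
state is uniform. From $i'$ it is $i$. At state $i$, the first action leads to
$\top$ with probability
\[
p_i=\tfrac14+i\rho+3\eta\rho\,\sigma_i\in[\tfrac14,\tfrac34],\qquad
\sigma_i\in\{-1,1\},
\]
and otherwise to $\bot$. The other actions lead to $\bot$.

Let $\Theta_i=\frac14+i\rho-[\rho/4,3\rho/4]\subset[\frac14,\frac12]$, and let
$\theta\in\Theta_i$. At an equilibrium, $q(\top,\cdot)\ge1$ and
$q(\bot,\cdot)\le0$, so $\alpha u(q-\theta)$ equals $1$ at $\top$ and $0$ at
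$\bot$. This determines all the Q-values. In particular $q(i,1)=p_i$, the other
actions at $i$ have value $0$, and $p_i-\theta\in[0,\rho]$. Therefore
\[
q(i',\cdot)=(1-\epsilon)(p_i-\theta)/\rho .
\]
Changing the sign $\sigma_i$ changes this value by at least $3\eta$. The
Kullback--Leibler divergence between the two laws of the data is at most
$n(6\eta\rho)^2\cdot16/3\le1/8$. By Pinsker's inequality, their total variation
distance is at most $1/4$. So the estimator fails with probability at least
$3/8$ in one of the two models.

Each $\theta\in\bigcup_i\Theta_i$ is thus bad for at least half of the $2^M$
sign vectors. The union has measure $M\rho/2=4\delta$. Hence some sign vector
has a bad set of measure at least $2\delta$.
\end{proof}

Letting $\delta\downarrow0$, we see that the exceptional set cannot be removed.
No bound in terms of $s,r,R,\eta$ alone holds at every reference point, for the
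o.d.e.\ or for any estimator.

\section{Conclusions}

We have shown that monotonicity can replace contraction in the finite time
theory of Q-learning, once a set of reference points of measure $\delta$ is
excluded. The effective horizon is then of order $sR/\delta$, whatever the
shape of the valuation map. This gives the settling time of the o.d.e.\ and the
minimax sample complexity up to logarithms, and a polynomial bound for the
online scheme with balanced clocks. The same comparison shows that large random
models behave like a scalar equation with at most two stable states.

One gap remains in the bounds. The online scheme uses order $H^3$ samples per
pair, against $H^2$ for replay. It would be of interest to know whether an
online scheme can attain $H^2$ with no assumption on the slope of the valuation
map.

\end{document}
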